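# The Quantum Union and Intersection of Classical Information Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell redundancy and union information measure the overlap and the combined extent of the information that several sources carry about a target. Both are defined by optimizing over an auxiliary random variable. We ask whether their values change when the auxiliary variable may be a quantum system, while the sources and target remain classical. In the first part of the paper, we show that the union information of two sources never changes, which extends Holevo's bound to pairs of incompatible measurements. For $n\ge2$ sources, union information can shrink by a factor of at most $n/2$, and this constant is optimal for every $n$. In the second part, we show that redundancy is far more sensitive: two sources may have bounded classical redundancy, although almost the whole entropy of the target is redundant in the quantum sense. Quantum redundancy nevertheless never exceeds the redundancy of Bertschinger et al. Neither measure changes for binary targets, and both can change for ternary ones.

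## 1. Introduction

Several observations of one system usually overlap in what they reveal, and it is often useful to know by how much. The *partial information decomposition* (PID) [1] studies this problem for "sources" $X_1,\dots,X_n$ and a "target" $Y$. Its basic quantities are *redundancy*, the information about $Y$ available from every source, and *union information*, the information available from some source.

Kolchinsky [2] defined these quantities by imitating set theory. Redundancy is the information in the largest object that lies below all of the sources, and union information is the information in the smallest object that lies above them. The objects are random variables, compared by the Blackwell order [3]. He also observed that the same scheme can be applied to quantum sources.

This suggests a question which, to our knowledge, has not been asked. The intersection and union of given sets do not depend on the universal set in which they are placed. Is the same true of information? Random variables are special quantum systems, so we may keep the sources and target classical and enlarge only the universe of candidates for their intersection and union. Do the answers change, and by how much?

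In part I (Section 4), we answer this question for union information. For $n\ge2$ sources, the supremum of the ratio between the classical and quantum values is exactly $n/2$. In particular, the two values agree for two sources. The extremal examples have $n$ sources of about $s$ bits each. Any classical variable above all of them holds nearly $ns$ bits about the target, yet about $2s$ qubits suffice.

In part II (Section 5), we turn to redundancy. Here the ratio is unbounded already for two sources, although quantum redundancy still obeys one half of the inclusion-exclusion principle.

Section 6 gives examples with the fewest possible sources and target outcomes, and Section 7 lists open problems. The next two sections fix notation and definitions. The theorems are proved in the appendices.

## 2. Notation and Preliminaries

Random variables have finitely many outcomes, and outcomes of probability zero are discarded. Hilbert spaces are finite-dimensional. We write $\log$ for the base-2 logarithm, $H$ for Shannon or von Neumann entropy, and $h$ for binary entropy. Relative entropy is $D(\rho\Vert A)=\operatorname{tr}\rho(\log\rho-\log A)$. Its second argument need not be normalized, and the same convention applies to distributions.

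A *quantum source* $Q$ is a family of density matrices $\{\rho_y\}$ indexed by the outcomes of $Y$. Its information about $Y$ is the Holevo information [6],
$$\chi(Q;Y)=\sum_yP_Y(y)D(\rho_y\Vert\bar\rho),\qquad \bar\rho=\sum_yP_Y(y)\rho_y .$$
This is at most the logarithm of the dimension. We identify a random variable $X$ with the family of diagonal matrices whose entries are $P_{X|Y}(x|y)$. Then $\chi(X;Y)=I(X;Y)$.

We write $Q\prec_YQ'$ if one quantum channel maps $\rho'_y$ to $\rho_y$ for every $y$. For random variables this is the Blackwell order. By data processing, $Q\prec_YQ'$ implies $\chi(Q;Y)\le\chi(Q';Y)$.

## 3. Background on Blackwell Redundancy and Union Information

The measures of Ref. [2] are
$$I_\cap=\sup\{I(Q;Y):\forall i\;Q\prec_YX_i\},\qquad I_\cup=\inf\{I(Q;Y):\forall i\;X_i\prec_YQ\},\tag{1}$$
where $Q$ ranges over random variables. We display the arguments $(X_1;\dots;X_n\to Y)$ only when needed. Both measures depend only on the pairwise marginals $P_{X_iY}$.

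Call $(\tilde X_1,\dots,\tilde X_n)$ a *coupling* of the sources if $P_{\tilde X_iY}=P_{X_iY}$ for all $i$. It is shown in [2] that
$$I_\cup=\min_{\text{couplings}}I(Y;\tilde X_1,\dots,\tilde X_n),\tag{2}$$
a quantity introduced in [4,5]. For two sources, Bertschinger et al. [4] defined the redundancy
$$I_\cap^{\rm BROJA}=I(X_1;Y)+I(X_2;Y)-I_\cup .\tag{3}$$
The inclusion-exclusion principle would assert that $I_\cap=I_\cap^{\rm BROJA}$. This fails in general [2].

Now let $Q$ be quantum and $X$ classical. The relation $X\prec_YQ$ says that $X$ can be *measured* from $Q$: there is a POVM $\{M_x\}$ (positive semidefinite matrices that sum to the identity) with
$$P_{X|Y}(x|y)=\operatorname{tr}M_x\rho_y.\tag{4}$$
The relation $Q\prec_YX$ says that $Q$ can be *prepared* from $X$: there are density matrices $\sigma_x$ with
$$\rho_y=\sum_xP_{X|Y}(x|y)\,\sigma_x .\tag{5}$$
We define *quantum redundancy* and *quantum union information* by letting $Q$ range over all quantum sources:
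$$I^{\rm q}_\cap=\sup\{\chi(Q;Y):\forall i\;Q\prec_YX_i\},\qquad I^{\rm q}_\cup=\inf\{\chi(Q;Y):\forall i\;X_i\prec_YQ\}.\tag{6}$$
The feasible sets have grown, so data processing gives
$$I_\cap\le I_\cap^{\rm q}\le\min_iI(X_i;Y)\le\max_iI(X_i;Y)\le I_\cup^{\rm q}\le I_\cup .\tag{7}$$

## 4. Part I: Union Information

### 4.1. Two Sources

A classical variable above two sources can generate both of them at once. A quantum system need only generate whichever one is requested, since the two measurements may be incompatible. Our first result says that this freedom saves no information.

**Theorem 1.** *For any target and any two sources,*
$$I_\cup^{\rm q}(X_1;X_2\to Y)=I_\cup(X_1;X_2\to Y).$$

Holevo's bound says that the outcome $X$ of one measurement obeys $I(X;Y)\le\chi(Q;Y)$. Theorem 1 says that the outcomes of any *two* measurements have a coupling with
$$I(Y;\tilde X_1,\tilde X_2)\le\chi(Q;Y).$$
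The coupling need not come from a joint measurement. In Appendix A we obtain it by convex duality from Lieb's triple matrix inequality.

The theorem also gives Equation (2) a physical meaning. For two sources, this convex program computes the least Holevo information consistent with the statistics of two uncharacterized measurement devices.

### 4.2. Any Number of Sources

For more sources the two measures can differ. The next two theorems, proved in Appendix B, determine the largest possible ratio.

**Theorem 2.** *For any target and any $n\ge2$ sources, $I_\cup\le\frac n2\,I_\cup^{\rm q}$.*

**Theorem 3.** *For every $n\ge2$ and $\epsilon>0$, there are a positive integer $s$, a target, and $n$ sources such that*
$$I(X_i;Y)\le s\ \text{ for all } i,\qquad I_\cup\ge(n-\epsilon)s,\qquad I_\cup^{\rm q}\le(2+\epsilon)s .$$
*Hence the constant $n/2$ is optimal for every $n$.*

We now describe these sources. Fix positive integers $m$ and $\ell$, and let $r=n+m$. In the polynomial ring
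$$\mathbb F_2[z_1,\dots,z_n,w_1,\dots,w_m],$$
let $L_k$ be the space of polynomials of degree less than $k$ in each variable. Thus $\dim L_k=k^r$.

The target $Y$ is a uniformly random linear functional $L_{2\ell}\to\mathbb F_2$. The $i$th source is $X_i=(U_i,\Lambda_i)$. Here $U_i$ is uniform on $L_{\ell+1}$ and independent of $Y$, and $\Lambda_i$ is the function
$$\Lambda_i(a)=Y(aU_i+z_ia^2),\qquad a\in L_\ell .\tag{8}$$
Squaring is additive in characteristic 2, so $\Lambda_i$ is a linear functional on $L_\ell$. It is described by $s=\ell^r$ bits.

Any one of these sources can be measured from the state
$$|\psi_y\rangle\ \propto\sum_{a\in L_\ell,\ b\in L_{\ell+1}}(-1)^{y(ab)}\,|a,b\rangle ,\tag{9}$$
which has about $2s$ qubits when $\ell$ is large. A classical coupling must instead commit to values $u_1,\dots,u_n$ of all the $U_i$. It would be economical if, for suitable values, the sources revealed $Y$ on heavily overlapping subspaces. The following lemma excludes this.

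**Lemma 4.** *For all $u_1,\dots,u_n\in L_{\ell+1}$, the $\mathbb F_2$-linear map*
$$F:L_\ell^{\,n}\to L_{2\ell},\qquad F(a_1,\dots,a_n)=\sum_{i=1}^n(a_iu_i+z_ia_i^2),$$
*has a kernel of dimension at most $n2^{-m}(\ell+1)^r$.*

Theorem 3 also affects synergy, which is $I(Y;X_1,\dots,X_n)$ minus union information. Give these sources the joint distribution that attains Equation (2). Their classical synergy is then zero. Their synergy relative to $I^{\rm q}_\cup$ is nearly a fraction $1-2/n$ of their total information.

### 4.3. Relation to Prior Work

A version of Equation (2), with channel capacity in place of mutual information, gives the asymptotic classical communication cost of simulating a prepare-and-measure process [10]. Gaps between $I_\cup$ and $I_\cup^{\rm q}$ for large $n$ are therefore to be expected from quantum communication complexity.

The closest precursor of our construction is the hidden matching problem [11]. We borrow from it the use of a phase state followed by a partial measurement and a Fourier transform. In hidden matching, each answer carries one bit about the input, while $n$ disjoint matchings require a message of more than $\log n$ qubits. The ratio exhibited in that way is at most $n/\log n$. Equation (8) removes the logarithm and reaches the optimal constant. The states in Equation (9) are qubit stabilizer states, whose classical simulation cost is studied by other methods in [15].

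Two measurement settings do permit a quantum advantage when the message is charged for its dimension [12], its entropy [13], or its one-shot accessible information [14]. Theorem 1 shows that Holevo information behaves differently. The use of the triple matrix inequality [7] to prove entropy inequalities goes back to Lieb and Ruskai [8], and Frank and Lieb [9] applied it to uncertainty relations for two measurements. The gluing step in the proof of Theorem 2 is standard, and is related to the triangle inequality for unique information [16].

## 5. Part II: Redundancy

### 5.1. An Upper Bound

Suppose that a classical $Q$ lies below two sources. One can then make the sources conditionally independent given $(Q,Y)$, which shows that $I_\cap\le I_\cap^{\rm BROJA}$. This argument is unavailable when $Q$ is quantum, because $Q$ has no value on which to condition. The conclusion holds nonetheless (Appendix A).

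**Theorem 5.** *For any target and any two sources,*
$$I_\cap\le I_\cap^{\rm q}\le I_\cap^{\rm BROJA}.$$

Adding a source cannot increase $I_\cap^{\rm q}$. Thus, for $n$ sources, it is bounded by $I_\cap^{\rm BROJA}$ of every pair.

### 5.2. Locked Redundancy

Redundancy has no analogue of Theorem 2, as we prove in Appendix C.

**Theorem 6.** *There is a constant $c$ such that, for every sufficiently large integer $k$, some target and two sources satisfy*
$$I_\cap\le c,\qquad I_\cap^{\rm q}\ge k-1,\qquad H(Y)\le k+\log k+1 .$$

In the construction, each source usually reports the name of a quantum state, from which that state can be prepared. On rare outcomes of $Y$, the two sources sample from different decompositions of one mixed state. The prepared quantum system is unaffected by this difference. A classical variable below both sources must also be unaffected, and this forces it to be close to a measurement of the state. We then choose states about which every measurement reveals little.

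### 5.3. Inclusion-Exclusion Principle

Theorems 1 and 5 together give
$$I_\cap^{\rm q}+I_\cup^{\rm q}\le I(X_1;Y)+I(X_2;Y).\tag{10}$$
The slack here is never larger than the slack for the classical measures, and it can be much smaller. For the sources of Theorem 6, we have $k-1\le I_\cap^{\rm BROJA}\le H(Y)$. The classical slack is therefore at least $k-1-c$, while the quantum slack is at most $\log k+2$. For these sources, inclusion-exclusion fails mainly because the intersection was required to be classical.

Quantum systems do not always restore the principle. Consider the COPY gate $Y=(X_1,X_2)$, where $P_{X_1X_2}$ has full support. By Equation (5), a state $\rho_{(x_1,x_2)}$ that can be prepared from each source depends only on $x_1$, and also only on $x_2$. It is therefore constant, and $I_\cap^{\rm q}=0$. The only coupling is the given one, so $I_\cap^{\rm BROJA}=I(X_1;X_2)$.

### 5.4. Relation to Prior Work

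Refs. [21,22] develop information decompositions for quantum systems. Our question is different, since only the auxiliary object is quantum. The gap between $I_\cap$ and $I_\cap^{\rm BROJA}$ for Gaussian sources is analyzed in [23].

Large gaps between Holevo information and accessible information are known as *locking* [17,18]. We take the required states from Adamczak et al. [19]. Our contribution is to turn any such gap into a gap between two redundancies of classical sources. The requirement that different decompositions of a mixed state be treated alike is the idea behind preparation noncontextuality [20].

## 6. Examples and Comparisons

### 6.1. Binary Targets

No gap can appear in a gate with binary output, such as AND or XOR. Appendix D derives this from an integral formula of Frenkel [24].

**Theorem 7.** *If $Y$ is binary, then $I_\cap^{\rm q}=I_\cap$ and $I_\cup^{\rm q}=I_\cup$ for any number of sources.*

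### 6.2. Ternary Targets

Both measures can change when $Y$ has three outcomes, as Table 1 shows. By Theorems 1 and 7 and Equation (7), neither the number of sources nor the number of target outcomes can be reduced.

**Table 1.** Classical and quantum values, in bits.

| Example | Sources | Measure | Classical | Quantum |
|---|---|---|---|---|
| Trine | 3 | Union information | $\log3-\frac12\approx1.085$ | $\le1$ |
| Opposite shifts | 2 | Redundancy | $\frac{16}9-\log3\approx0.193$ | $>0.255$ |

**Trine.** Let $Y$ be uniform on $\{1,2,3\}$. The binary source $X_i$ equals 1 with probability 1 if $Y=i$, and with probability $1/4$ otherwise.

Take three pure qubit states $\rho_y$ whose Bloch vectors are $120^\circ$ apart. The measurement $\{\rho_i,\mathbb 1-\rho_i\}$ produces $X_i$, so $I_\cup^{\rm q}\le1$.

In any coupling, $Y$ is among the $N=\sum_i\tilde X_i$ indices with $\tilde X_i=1$. Hence
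$$H(Y|\tilde X_1,\tilde X_2,\tilde X_3)\le\mathbb E\log N\le\mathbb EN-1=\tfrac12 .$$
Equality holds for the coupling in which $N$ never equals 3. Thus $I_\cup=\log3-\frac12$.

**Opposite shifts.** Let $Y$ be uniform on $\mathbb Z_3$, and let $X_1=Y+N$ and $X_2=Y-N$. The noise $N$ is independent of $Y$, and equals 1 with probability $1/3$ and 0 otherwise.

Represent the equatorial disc of the Bloch ball by complex numbers, and put $\zeta=e^{2\pi i/3}$. Prepare the state $e^{-i\pi/6}\zeta^{x_1}$ from the first source, and $e^{i\pi/6}\zeta^{x_2}$ from the second. Since $\frac23+\frac13\zeta^{\pm1}=e^{\pm i\pi/6}/\sqrt3$, both procedures give the state $\zeta^y/\sqrt3$ when $Y=y$. Therefore
$$I_\cap^{\rm q}\ge1-h\Big(\tfrac12+\tfrac1{2\sqrt3}\Big)>0.255 .$$

For a classical $Q$ below both sources, every posterior $P_{Y|Q=q}$ lies in two triangles. Their vertices are the cyclic shifts of $(\frac23,0,\frac13)$ and of $(\frac23,\frac13,0)$, respectively. The triangles meet in a hexagon whose vertices are the cyclic shifts of $(\frac49,\frac49,\frac19)$ and $(\frac59,\frac29,\frac29)$. The first of these has the smaller entropy, $\log9-\frac{16}9$. Concavity of entropy now gives $I(Q;Y)\le\frac{16}9-\log3$.

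To attain this value, let $N'$ be an independent copy of $N$ and take $Q=X_1+N'$. Given $Y$, it has the same distribution as $X_2+1-N'$, so it lies below both sources.

## 7. Discussion and Future Work

The sizes of informational intersections and unions depend on the universe in which they are computed. For union information, passing from the classical to the quantum universe changes the value by a factor of at most $n/2$, and this is sharp. For redundancy, the change can be almost the whole entropy of the target. The bivariate decomposition of Bertschinger et al. is unaffected, because it is determined by the union information of two sources.

Several questions remain. We have no bound on the Hilbert space dimension needed in Equation (6), and we have not determined the exact quantum values in Table 1. Our proof of Theorem 3 uses a value of $s$ that grows faster than exponentially in $n$, and smaller examples would be of interest. Finally, one may ask which pairs of sources attain equality in Equation (10).

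## Appendix A. Proofs for Two Sources

Theorems 1 and 5 rest on the same two ingredients. The first is a dual criterion for the existence of a good coupling. We write $\mathbb E_y$ for expectation given $Y=y$.

**Lemma A1.** *Let $\mu$ be a probability distribution on $\mathcal X_1\times\mathcal X_2$, and let $c_y$ be real numbers. Suppose that, for all $y$ and all strictly positive functions $f$ and $g$,*
$$\mathbb E_y\log f(X_1)+\mathbb E_y\log g(X_2)-\log\sum_{x_1,x_2}\mu(x_1,x_2)f(x_1)g(x_2)\le c_y.\tag{A1}$$
*Then $I_\cup(X_1;X_2\to Y)\le\sum_yP_Y(y)c_y$.*

*Proof.* Fix $y$. For distributions $\pi$ supported within the support of $\mu$, and real functions $\alpha$ and $\beta$, define
$$J(\pi;\alpha,\beta)=D(\pi\Vert\mu)+\mathbb E_y\alpha(X_1)+\mathbb E_y\beta(X_2)-\sum_{x_1,x_2}\pi(x_1,x_2)[\alpha(x_1)+\beta(x_2)] .$$
This function is continuous and convex in $\pi$, which ranges over a compact convex set. It is affine in $(\alpha,\beta)$. The minimax theorem gives
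$$\min_\pi\sup_{\alpha,\beta}J=\sup_{\alpha,\beta}\min_\pi J.$$
By the Gibbs variational principle, $\min_\pi J$ is the left side of (A1) with $f=2^\alpha$ and $g=2^\beta$. So the common value is at most $c_y$.

The quantity $\sup_{\alpha,\beta}J$ equals $D(\pi\Vert\mu)$ if $\pi$ has marginals $P_{X_1|Y=y}$ and $P_{X_2|Y=y}$, and is infinite otherwise. Hence some $\pi_y$ with these marginals has $D(\pi_y\Vert\mu)\le c_y$.

The $\pi_y$ define a coupling. With $\bar\pi=\sum_yP_Y(y)\pi_y$, it satisfies
$$I(Y;\tilde X_1,\tilde X_2)=\sum_yP_Y(y)D(\pi_y\Vert\mu)-D(\bar\pi\Vert\mu)\le\sum_yP_Y(y)c_y .$$
The claim follows from Equation (2). ∎

The second ingredient concerns a positive definite matrix $B$ and the bilinear form
$$\langle A,C\rangle_B=\int_0^\infty\operatorname{tr}\big[A(B+t\mathbb 1)^{-1}C(B+t\mathbb 1)^{-1}\big]\,dt .$$
This form is nonnegative when $A$ and $C$ are positive semidefinite. Diagonalizing $B$ shows that
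$$\langle\mathbb 1,\mathbb 1\rangle_B=\operatorname{tr}B^{-1},\qquad\langle B,B\rangle_B=\operatorname{tr}B .\tag{A2}$$
Lieb's triple matrix inequality [7] states that, for positive definite $A$, $B$ and $C$,
$$\operatorname{tr}\exp(\ln A-\ln B+\ln C)\le\langle A,C\rangle_B .$$
The quantum Gibbs principle states that $H(\rho)+\operatorname{tr}\rho K\le\log\operatorname{tr}2^K$ for every density matrix $\rho$ and Hermitian $K$. Combining them gives
$$H(\rho)+\operatorname{tr}\rho\,(\log A-\log B+\log C)\le\log\langle A,C\rangle_B .\tag{A3}$$

*Proof of Theorem 1.* Let $Q=\{\rho_y\}$ lie above both sources, with POVMs $\{M_{x_1}\}$ and $\{M'_{x_2}\}$ as in Equation (4). Every $\rho_y$ is supported within the support of $\bar\rho$. After compressing the POVMs to that subspace, we may assume that $\bar\rho$ is invertible. Set
$$B=\bar\rho^{-1},\qquad\mu(x_1,x_2)=\langle M_{x_1},M'_{x_2}\rangle_B .$$
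By (A2), $\mu$ is a probability distribution.

Given $f,g>0$, define the positive definite matrices
$$A=\sum_{x_1}f(x_1)M_{x_1},\qquad C=\sum_{x_2}g(x_2)M'_{x_2}.$$
By bilinearity, $\langle A,C\rangle_B=\sum\mu fg$. The logarithm is operator concave, so the operator Jensen inequality [26] gives
$$\sum_{x_1}\log f(x_1)\,M_{x_1}\le\log A,$$
and likewise for $g$ and $C$. Using Equation (4) and then (A3),
$$\begin{aligned}\mathbb E_y\log f(X_1)+\mathbb E_y\log g(X_2)&\le\operatorname{tr}\rho_y(\log A+\log C)\\&\le\log\langle A,C\rangle_B-H(\rho_y)-\operatorname{tr}\rho_y\log\bar\rho\\&=\log\sum\mu fg+D(\rho_y\Vert\bar\rho).\end{aligned}$$
Thus (A1) holds with $c_y=D(\rho_y\Vert\bar\rho)$, and Lemma A1 gives $I_\cup\le\chi(Q;Y)$. Taking the infimum over $Q$ gives $I_\cup\le I^{\rm q}_\cup$. The reverse inequality is part of Equation (7). ∎

*Proof of Theorem 5.* The first inequality is part of Equation (7). For the second, let $Q=\{\rho_y\}$ lie below both sources, with states $\sigma_{x_1}$ and $\sigma'_{x_2}$ as in Equation (5). Then
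$$\bar\rho=\sum_{x_1}P_{X_1}(x_1)\sigma_{x_1}=\sum_{x_2}P_{X_2}(x_2)\sigma'_{x_2}.$$
All of these states are supported within the support of $\bar\rho$, so we may again assume that $\bar\rho$ is invertible. This time set
$$B=\bar\rho,\qquad\mu(x_1,x_2)=P_{X_1}(x_1)P_{X_2}(x_2)\langle\sigma_{x_1},\sigma'_{x_2}\rangle_B .$$
By (A2), $\mu$ is a probability distribution.

Given $f,g>0$, define the positive definite matrices
$$A=\sum_{x_1}P_{X_1}(x_1)f(x_1)\sigma_{x_1},\qquad C=\sum_{x_2}P_{X_2}(x_2)g(x_2)\sigma'_{x_2}.$$
Again $\langle A,C\rangle_B=\sum\mu fg$. Write $d_i(y)=D(P_{X_i|Y=y}\Vert P_{X_i})$. Data processing under the channel $x_1\mapsto\sigma_{x_1}$ gives
$$D(\rho_y\Vert A)\le D(P_{X_1|Y=y}\Vert fP_{X_1})=d_1(y)-\mathbb E_y\log f(X_1).$$
Similarly, $D(\rho_y\Vert C)\le d_2(y)-\mathbb E_y\log g(X_2)$. Inequality (A3) can be rewritten as
$$D(\rho_y\Vert\bar\rho)-D(\rho_y\Vert A)-D(\rho_y\Vert C)\le\log\sum\mu fg .$$
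Adding these three inequalities gives (A1) with $c_y=d_1(y)+d_2(y)-D(\rho_y\Vert\bar\rho)$. By Lemma A1,
$$I_\cup\le I(X_1;Y)+I(X_2;Y)-\chi(Q;Y).$$
This says that $\chi(Q;Y)\le I_\cap^{\rm BROJA}$, and we take the supremum over $Q$. ∎

## Appendix B. The Constant $n/2$

*Proof of Theorem 2.* Let $v(S)$ denote the classical union information of the sources indexed by $S$. A quantum source above all $n$ sources lies above each pair. So Theorem 1 gives
$$v(\{i,j\})\le I_\cup^{\rm q}\qquad\text{for all } i\ne j.\tag{B1}$$

For disjoint $S$ and $T$, take optimal couplings for each and make them conditionally independent given $Y$. Then $I(Y;\tilde X_T|\tilde X_S)\le I(Y;\tilde X_T)$, so
$$v(S\cup T)\le v(S)+v(T).\tag{B2}$$

Next take optimal couplings for $\{1,2\}$ and $\{1,3\}$. They have the same marginal on $(\tilde X_1,Y)$. We may therefore glue them so that $\tilde X_2$ and $\tilde X_3$ are conditionally independent given $(\tilde X_1,Y)$. Then $I(Y;\tilde X_3|\tilde X_1,\tilde X_2)\le I(Y;\tilde X_3|\tilde X_1)$, and the chain rule gives
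$$v(\{1,2,3\})\le v(\{1,2\})+v(\{1,3\})-v(\{1\}).$$
By (B2), we also have $v(\{1,2,3\})\le v(\{1\})+v(\{2,3\})$. Adding these inequalities and applying (B1) gives
$$v(\{1,2,3\})\le\tfrac32I_\cup^{\rm q}.\tag{B3}$$

Finally, partition the sources into pairs, together with one triple if $n$ is odd. Inequalities (B1)–(B3) give $I_\cup\le\frac n2I_\cup^{\rm q}$. ∎

*Proof of Lemma 4.* Consider the linear map $G(a_1,\dots,a_n)=\sum_iz_ia_i^2$. Every monomial of $z_ia_i^2$ has odd degree in $z_i$ and even degree in all other variables. Different summands therefore cannot cancel, and $G$ is injective. Hence $W=G(\ker F)$ has the same dimension as $\ker F$.

Every monomial occurring in an element of $W$ has even degree in each $w_j$. For $S\subseteq\{1,\dots,m\}$, put $w_S=\prod_{j\in S}w_j$. The monomials occurring in $w_SW$ have odd degree in $w_j$ exactly when $j\in S$. So the $2^m$ spaces $w_SW$ form a direct sum, of dimension $2^m\dim\ker F$.

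On the other hand, $G(a)=\sum_ia_iu_i$ for $a\in\ker F$. Thus $w_SG(a)=\sum_i(w_Sa_i)u_i$, where $w_Sa_i\in L_{\ell+1}$. All of the spaces $w_SW$ therefore lie in
$$\Big\{\sum_ib_iu_i:\ b_1,\dots,b_n\in L_{\ell+1}\Big\},$$
which has dimension at most $n(\ell+1)^r$. Comparing dimensions proves the lemma. ∎

*Proof of Theorem 3.* Use the sources of Equation (8), with $s=\ell^r$. For $a\in L_\ell$ and $b\in L_{\ell+1}$, we have $z_ia\in L_{\ell+1}$ and $ab\in L_{2\ell}$. So Equations (8) and (9) are well defined. Since $U_i$ is independent of $Y$ and $\Lambda_i$ has at most $2^s$ values, $I(X_i;Y)\le s$.

We first bound $I_\cup^{\rm q}$. Apply the unitary $|a,b\rangle\mapsto|a,b+z_ia\rangle$ to $|\psi_y\rangle$. The result is proportional to
$$\sum_{u\in L_{\ell+1}}\Big(\sum_{a\in L_\ell}(-1)^{y(au+z_ia^2)}|a\rangle\Big)\otimes|u\rangle .$$
Measuring the second register gives a uniformly distributed $u$. The vectors $\sum_a(-1)^{\lambda(a)}|a\rangle$, indexed by the linear functionals $\lambda$ on $L_\ell$, form an orthogonal basis of the first register. That register is left in the basis vector with $\lambda(a)=y(au+z_ia^2)$, so measuring in this basis returns $\lambda$.

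The pair $(u,\lambda)$ has exactly the distribution of $X_i$ given $Y=y$. Thus the states $|\psi_y\rangle$ lie above every source, and counting qubits gives
$$I_\cup^{\rm q}\le\ell^r+(\ell+1)^r.\tag{B4}$$

We next bound $I_\cup$. Take any coupling, and any outcome $((u_1,\lambda_1),\dots,(u_n,\lambda_n))$ of positive probability. Let $F$ be the map of Lemma 4 for these $u_i$. Equation (8) holds almost surely for each pair $(\tilde X_i,Y)$. So every $y$ with positive posterior probability satisfies
$$y(F(a_1,\dots,a_n))=\sum_i\lambda_i(a_i)\qquad\text{for all } a_1,\dots,a_n\in L_\ell .$$
The outcome therefore determines $Y$ on the image of $F$. The posterior entropy of $Y$ is then at most $H(Y)-\operatorname{rank}F$. Lemma 4 bounds this rank from below for every outcome, so
$$I_\cup\ge n\ell^r-n2^{-m}(\ell+1)^r.\tag{B5}$$

Choose $m$ with $n2^{-m}\le\epsilon/2$. Then choose $\ell$ with $(1+1/\ell)^r\le1+\min\{\epsilon,1\}$. Inequalities (B4) and (B5) give the stated bounds. ∎

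## Appendix C. Locked Redundancy

Consider an ensemble consisting of a random variable $Z$ and density matrices $\omega_z$ on $\mathbb C^d$. Let $\chi_0$ be its Holevo information. Let $I_{\rm acc}$ be its accessible information, the supremum of the mutual information between $Z$ and the outcome of a measurement on $\omega_Z$.

**Lemma C1.** *For every ensemble and every $\epsilon>0$, some target and two sources satisfy*
$$I_\cap\le I_{\rm acc}+\epsilon,\qquad I_\cap^{\rm q}\ge\chi_0-\epsilon,\qquad H(Y)\le H(Z)+\epsilon .$$

*Proof.* Fix $\delta,\eta\in(0,1)$. As $\rho$ ranges over all density matrices, the matrices $(1-\delta)\rho+\delta\mathbb 1/d$ form a compact subset of the relative interior of the state space. We may therefore extend $\{\omega_z\}_{z\in\mathcal Z}$ to a finite family of states $\{\omega_x\}_{x\in\mathcal X}$ whose convex hull contains this subset. This family spans the Hermitian matrices.

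Define
$$K=\Big\{v\in\mathbb R^{\mathcal X}:\sum_xv(x)\omega_x=0\Big\}.$$
Taking traces shows that the entries of each $v\in K$ sum to zero. So $K$ has a basis of the form $\{p_j-p'_j\}_{j\in\mathcal J}$, where $p_j$ and $p_j'$ are probability distributions on $\mathcal X$.

The outcomes of $Y$ form the disjoint union $\mathcal Y=\mathcal X\sqcup\mathcal J$. With probability $1-\eta$ we draw $Y$ from $P_Z$, and otherwise we draw it uniformly from $\mathcal Y$. The sources are defined as follows:

- If $Y=x\in\mathcal X$, then $X_1=X_2=x$.
- If $Y=j\in\mathcal J$, then $X_1\sim p_j$ and $X_2\sim p_j'$.

Since $p_j-p'_j\in K$, preparing $\omega_{X_1}$ and preparing $\omega_{X_2}$ give the same state for every $y$. This defines a quantum source below both sources. For fixed $\delta$ and $\eta\to0$, its Holevo information tends to $\chi_0$, and $H(Y)$ tends to $H(Z)$.

Now let a classical $Q$ lie below both sources, through channels $\kappa_1$ and $\kappa_2$. The target outcomes in $\mathcal X$ force $\kappa_1=\kappa_2=:\kappa$. The outcomes in $\mathcal J$ then force each vector $\kappa(q|\cdot)$ to be orthogonal to $K$. Hence there are Hermitian matrices $E_q$ with
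$$\kappa(q|x)=\operatorname{tr}E_q\omega_x\qquad\text{for all } x\in\mathcal X .$$
Because the $\omega_x$ span the Hermitian matrices, $\sum_qE_q=\mathbb 1$. Put
$$\nu(q)=\operatorname{tr}E_q/d,\qquad M_q=(1-\delta)E_q+\delta\nu(q)\mathbb 1.$$
For every state $\rho$, the convex hull property gives
$$\operatorname{tr}M_q\rho=\operatorname{tr}E_q\big[(1-\delta)\rho+\delta\mathbb 1/d\big]\ge0 .$$
So $\{M_q\}$ is a POVM. Taking $\rho=\mathbb 1/d$ shows that $\nu$ is a probability distribution.

Let $Q'$ be the output of $\kappa$ on input $Z$. Measuring $\omega_z$ with $\{M_q\}$ gives the distribution $(1-\delta)\kappa(\cdot|z)+\delta\nu$. Revealing which component of this mixture was used adds at most $h(\delta)$ bits of information about $Z$. Therefore
$$(1-\delta)I(Q';Z)\le I_{\rm acc}+h(\delta).$$
Conditioning on which component of $P_Y$ was used gives
$$I(Q;Y)\le h(\eta)+(1-\eta)I(Q';Z)+\eta\log|\mathcal Y| .$$
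Since $Q$ was arbitrary, these inequalities imply
$$I_\cap\le\frac{I_{\rm acc}+h(\delta)}{1-\delta}+h(\eta)+\eta\log|\mathcal Y|.$$
Choosing first $\delta$ and then $\eta$ small enough completes the proof. ∎

*Proof of Theorem 6.* We use the following consequence of [19, Theorem 16]. There is a constant $c_0$ such that, for all sufficiently large $d$ and all $L\ge2$, there exist $L$ orthonormal bases of $\mathbb C^d$ with
$$\frac1L\sum_{l=1}^LH_l(\phi)\ge\frac{L-1}L\log d-c_0\qquad\text{for every unit vector }\phi .$$
Here $H_l(\phi)$ is the entropy of the outcome when $\phi$ is measured in basis $l$.

Take $d=2^k$ and $L=k$, and let $Z$ select one of the $Ld$ basis vectors uniformly. Then $H(Z)=k+\log k$ and $\chi_0=k$.

To bound $I_{\rm acc}$, it suffices to consider POVMs with elements of rank one, since refining a measurement cannot reduce its information. Given an outcome whose POVM element is proportional to $|\phi\rangle\langle\phi|$, the posterior entropy of $Z$ is
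$$\log L+\frac1L\sum_lH_l(\phi)\ge\log k+k-1-c_0 .$$
Thus $I_{\rm acc}\le c_0+1$. Lemma C1 with $\epsilon=1$ proves the theorem with $c=c_0+2$. ∎

## Appendix D. Binary Targets

*Proof of Theorem 7.* Let $\mathcal Y=\{0,1\}$. For a quantum source $Q$, define the convex set
$$T(Q)=\{(\operatorname{tr}E\rho_0,\operatorname{tr}E\rho_1):0\le E\le\mathbb 1\}\subseteq[0,1]^2 .$$
We use three facts about these sets.

First, $Q\prec_YQ'$ implies $T(Q)\subseteq T(Q')$, as follows by applying the adjoint channel to $E$. For random variables the converse also holds, by Blackwell's theorem for dichotomies [3].

Second, $T(Q)\subseteq T(Q')$ implies $\chi(Q;Y)\le\chi(Q';Y)$. To see this, recall Frenkel's formula [24] for density matrices,
$$(\ln2)\,D(\rho\Vert\sigma)=\int_{-\infty}^\infty\frac{\operatorname{tr}^-[(1-t)\rho+t\sigma]}{|t|\,(t-1)^2}\,dt .$$
Here $\operatorname{tr}^-$ is the sum of the absolute values of the negative eigenvalues. Each matrix $(1-t)\rho_y+t\bar\rho$ has the form $\alpha\rho_0+\beta\rho_1$, with coefficients that do not depend on $Q$. Moreover,
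$$\operatorname{tr}^-[\alpha\rho_0+\beta\rho_1]=\max_{(a,b)\in T(Q)}(-\alpha a-\beta b).$$
So each $D(\rho_y\Vert\bar\rho)$ is monotone in $T(Q)$, and so is their average.

Third, the sets $T(X)$ of random variables are exactly the convex polygons in $[0,1]^2$ that contain $(0,0)$ and are symmetric about $(\frac12,\frac12)$, with the diagonal segment allowed. Indeed, $T(X)$ is the Minkowski sum of the segments from the origin to the points $(P_{X|Y}(x|0),P_{X|Y}(x|1))$. Conversely, given such a polygon, take these points to be the edge vectors of its lower boundary from $(0,0)$ to $(1,1)$. This is the known lattice structure of the Blackwell order for binary targets (see [25]).

By the third fact, there are random variables $Z_\cap$ and $Z_\cup$ with
$$T(Z_\cap)=\bigcap_iT(X_i),\qquad T(Z_\cup)=\operatorname{conv}\bigcup_iT(X_i).$$
By the first fact, $Z_\cap\prec_YX_i\prec_YZ_\cup$ for all $i$.

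If a quantum source $Q$ lies below every source, then $T(Q)\subseteq T(Z_\cap)$. The second fact gives $\chi(Q;Y)\le I(Z_\cap;Y)\le I_\cap$.

If $Q$ lies above every source, then $T(Q)\supseteq T(Z_\cup)$ by convexity. The second fact gives $\chi(Q;Y)\ge I(Z_\cup;Y)\ge I_\cup$.

Together with Equation (7), these bounds prove both equalities. ∎
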